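# The Network Selects the Optimum: Implicit Bias of the Consensus-Based Primal-Dual Perturbation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based primal-dual perturbation (PDP) method of Chang, Nedić and Scaglione solves convex problems with coupled constraints even when the optimum is not unique. This paper asks which optimum it finds. For smooth, strictly complementary problems and step sizes that are not square summable, such as $a_k=1/\sqrt k$, we show that the communication network decides. The iterates approach the optimal set and then follow an explicit projected differential equation along it, with $\sum a_k^2$ as time. If all self-weights exceed $1/2$, the allocation of resources on a fixed or periodic network converges to the unique solution of a variational inequality, from every initial point. On a fixed undirected graph, this allocation minimizes an electrical energy with an explicit quadratic correction. The constant $1/2$ is sharp: on a directed triangle with equal weights, the iterates and their running averages can rotate forever. Changing one variable in the dual perturbation step removes the restriction on the self-weights.

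## I. Introduction

Problems with coupled constraints often have many solutions. In demand response, for example, the cost fixes the aggregate load but not its division among customers. The customers are not indifferent to that division, so it matters which solution a distributed algorithm returns. The PDP method [1] was designed to converge without uniqueness of the saddle point. Its analysis assumes $\sum a_k^2<\infty$, which makes the effect of disagreement between local multipliers summable, and it leaves the limit unspecified.

**Contributions:** We show that this disagreement exerts a systematic force along the optimal set, which governs the outcome when $\sum a_k^2=\infty$. We determine the resulting motion on time-varying directed networks (Theorem 2). No error bound, polyhedrality or uniqueness of multipliers is needed, and the motion may run along the boundary of the optimal set. We then identify the selected allocation (Theorem 3). On a fixed undirected network, selection occurs for every problem in our class if and only if the weight matrix is positive definite (Corollary 1). Theorem 4 shows that the conditions on the self-weights and on $\sum a_k^2$ are sharp.

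**Related works:** The perturbation technique is due to Kallio and Ruszczyński [2]. The consensus-based methods in [1], [3], [4] guarantee exact or approximate optimality without identifying a solution. Square summability was relaxed for primal consensus methods in [5], [6], again without identifying the limit. Distributed methods that do select a solution, such as [7], [8], add a selection term for that purpose. The principle that a vanishing, non-summable perturbation selects among minimizers is classical; see [9]. Here the algorithm generates the perturbation itself, and it need be neither a gradient nor monotone.

Two further lines of work are close. With a constant step on a fixed undirected graph, decentralized gradient descent minimizes a network-penalized objective [10], and the matrix $(I-W)^\dagger W$ governs its first-order bias [11]. That matrix reappears below, but its effect does not vanish with the step size. Slow motion along smooth manifolds of minimizers, driven by gradient noise, was derived in [12], [13], and consensus error was linked to sharpness regularization in [14]. Our drift needs no noise and is present even in linear programs.

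**Synopsis:** Section II reviews the problem and the algorithm. Section III introduces the drift equation. Section IV states and proves the convergence results. Section V gives examples and proves sharpness, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Formulation, Application and Brief Review

### A. Problem Formulation

A network of $N$ agents solves

$$
\min_{x\in\mathcal X}\ \bar F(x)=F\Big(\sum_{i=1}^N f_i(x_i)\Big)\quad\text{s.t.}\quad g(x)=\sum_{i=1}^N g_i(x_i)\preceq0. \tag{1}
$$

Here $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$ is compact and convex, and $g_i=(g_{i1},\dots,g_{iP})^T$. All functions are continuously differentiable, $\bar F$ and the $g_{ip}$ are convex, and the Slater condition holds.

Let $\mathcal L(x,\lambda)=\bar F(x)+\lambda^Tg(x)$. The primal and dual optimal sets $\mathcal X^*$ and $\mathcal D^*$ are nonempty, compact and convex. As in [1], fix $D_\lambda>\max_{\mathcal D^*}\|\lambda\|$ and put $\mathcal D=\{\lambda\succeq0:\|\lambda\|\le D_\lambda\}$. Matrices carry the Frobenius inner product.

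We call (1) *strictly complementary* if there is a set $A\subseteq\{1,\dots,P\}$ such that

- $\lambda_p>0$ for all $p\in A$ and $\lambda\in\mathcal D^*$;
- $[g(x)]_p<0$ for all $p\notin A$ and $x\in\mathcal X^*$.

For $P=1$, this holds whenever deleting the constraint lowers the optimal value. The *allocation* of the priced resources is the $N\times|A|$ matrix

$$G(x)=\big(g_{ip}(x_i)\big)_{i\le N,\ p\in A}.$$

On $\mathcal X^*$, the columns of $G$ sum to zero by complementary slackness. Moreover, $G$ is affine on $\mathcal X^*$. Indeed, for $\lambda^*\in\mathcal D^*$, the convex functions $\bar F$ and $\lambda_p^*g_{ip}$ have a constant sum there, so each of them is affine there.

### B. Application to Smart Grid Control

The demand response problem of [1, Sec. V] has an aggregate load $s=\sum_i\Psi_ix_i$, a bid $b$ and a slack $u\succeq0$. We assign $u$ to one agent and give it a non-binding upper bound. The problem is to minimize $c_1\|u\|^2+c_2\|u-s+b\|^2$, with $c_1,c_2>0$, subject to $s-b-u\preceq0$.

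The optimal $s^*$ is unique, although the individual loads need not be. A time slot with $s_p^*>b_p$ has multiplier $2c_1(s_p^*-b_p)>0$, and a slot with $s_p^*<b_p$ has a slack constraint. The problem is therefore strictly complementary whenever $s^*_p\ne b_p$ in every slot.

### C. Consensus-Based PDP Method

Agent $i$ starts from $x_i^0\in\mathcal X_i$, $\lambda_i^0\in\mathcal D$, $y_i^0=f_i(x_i^0)$ and $z_i^0=g_i(x_i^0)$. At iteration $k$ it forms

$$
(\tilde y_i^k,\tilde z_i^k,\tilde\lambda_i^k)=\sum_jW_{ij}(k)\,(y_j^{k-1},z_j^{k-1},\lambda_j^{k-1}). \tag{2}
$$

Write $d_i^k(\lambda)=\nabla f_i(x_i^{k-1})^T\nabla F(N\tilde y_i^k)+\nabla g_i(x_i^{k-1})^T\lambda$, and let $\mathcal P$ denote Euclidean projection. The updates are

$$\alpha_i^k=\mathcal P_{\mathcal X_i}\big(x_i^{k-1}-\rho_1d_i^k(\tilde\lambda_i^k)\big),\tag{3}$$

$$\lambda_i^k=\mathcal P_{\mathcal D}\big(\tilde\lambda_i^k+a_kg_i(\alpha_i^k)\big),\tag{4}$$

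$$\beta_i^k=\mathcal P_{\mathcal D}\big(\tilde\lambda_i^k+\kappa(\lambda_i^k-\tilde\lambda_i^k)+\rho_2N\tilde z_i^k\big),\tag{5}$$

$$x_i^k=\mathcal P_{\mathcal X_i}\big(x_i^{k-1}-a_kd_i^k(\beta_i^k)\big),\tag{6}$$

$$y_i^k=\tilde y_i^k+f_i(x_i^k)-f_i(x_i^{k-1}),\qquad z_i^k=\tilde z_i^k+g_i(x_i^k)-g_i(x_i^{k-1}).\tag{7}$$

The case $\kappa=0$ is Algorithm 1 of [1] with gradient perturbation points. We allow any $\kappa\ge0$. The choice $\kappa=1$ replaces $\tilde\lambda_i^k$ by $\lambda_i^k$ in (5) and needs no extra communication.

## III. Proposed Drift Equation

Let $\Pi=I-\mathbf 1\mathbf 1^T/N$ and $\Phi(k,m)=W(k)\cdots W(k-m+1)\Pi$. Define

$$
M_k=\sum_{m=1}^k\Phi(k,m),\qquad H_k=M_k+\kappa I,\qquad t_k=\sum_{\ell=1}^ka_\ell^2. \tag{8}
$$

These definitions have a simple motivation. Each agent keeps adding its own consumption to its multiplier, and the network spreads it with a delay. Near $\mathcal X^*$, the prices $\beta_i^k$ therefore deviate from their average by about $a_kH_kG(x)$. The primal step multiplies this deviation by another factor $a_k$.

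The *drift equation* asks for a Lipschitz curve $\xi(t)\in\mathcal X^*$ such that, for almost every $t\in(t_{k-1},t_k)$,

$$
\langle\dot\xi,\xi-x\rangle+\langle H_kG(\xi),G(\xi)-G(x)\rangle\le0\qquad\forall x\in\mathcal X^*. \tag{9}
$$

Since $G$ is affine on $\mathcal X^*$, the second term equals $\langle B_k(\xi),\xi-x\rangle$ for an affine vector field $B_k$. Thus (9) is the evolution equation of a normal cone operator with a Lipschitz perturbation. By [15, Ch. III], it has a unique solution from each starting point, and the solution depends continuously on that point. Almost everywhere, $\dot\xi$ is the projection of $-B_k(\xi)$ onto the tangent cone of $\mathcal X^*$. In particular, the solutions are uniformly Lipschitz when $(M_k)$ is bounded.

Suppose $t_k\to\infty$. We call a bounded matrix sequence $(E_k)$ *negligible* if, for every $T>0$,

$$
\lim_{n\to\infty}\ \max_{n':\ t_n\le t_{n'}\le t_n+T}\Big\|\sum_{k=n+1}^{n'}a_k^2E_k\Big\|=0 .
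$$

The network *has mean* $M$ if $(M_k-M)$ is negligible. In that case we put $H=M+\kappa I$.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1.** The gradients $\nabla F$ and $\nabla g_{ip}$ are Lipschitz. For every $\lambda\in\mathcal D$, the map $\nabla_x\mathcal L(\cdot,\lambda)$ is $L$-Lipschitz on $\mathcal X$. Also $\rho_1,\rho_2>0$ and $\rho_1L<2$.

**Assumption 2.** Each $W(k)$ is doubly stochastic with positive diagonal, and the positive entries are uniformly bounded away from zero. For some $Q$, the union of any $Q$ consecutive communication graphs is strongly connected.

**Assumption 3.** The steps satisfy $a_k>0$, $a_k\to0$, $a_{k+1}/a_k\to1$ and $\sum a_k=\infty$.

By [16, Prop. 1], Assumption 2 gives constants $C$ and $\sigma\in(0,1)$ such that

$$\|\Phi(k,m)\|\le C\sigma^m\qquad(1\le m\le k).\tag{10}$$

Hence $(M_k)$ is bounded. Below, $c$ and $C$ denote positive constants that may change from line to line. *All estimates and limits in this section are uniform in the initial point.*

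### B. Main Convergence Results

The first theorem is a preparatory extension of [1] to steps that need not be square summable.

**Theorem 1.** *Under Assumptions 1–3, $\operatorname{dist}(x^k,\mathcal X^*)\to0$ and $\operatorname{dist}(\lambda_i^k,\mathcal D^*)\to0$ for all $i$.*

**Theorem 2 (Drift).** *Let Assumptions 1–3 hold, let (1) be strictly complementary, and let $\sum a_k^2=\infty$. Let $\xi^n$ solve (9) with $\xi^n(t_n)=\mathcal P_{\mathcal X^*}(x^n)$. Then, for every $T>0$,*

$$\lim_{n\to\infty}\ \max_{k:\ t_n\le t_k\le t_n+T}\|x^k-\xi^n(t_k)\|=0 .$$

*If the network has a mean, the same holds with $H_k$ replaced by $H$ in (9).*

In the latter case, the iterates form an asymptotic pseudotrajectory of (9) in the sense of [17]. The following common network models have means.

**Proposition 1.** *Let Assumptions 2 and 3 hold with $\sum a_k^2=\infty$.*

*(a) A fixed network has mean $\sum_{m\ge1}W^m\Pi$.*

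*(b) Every periodic network has a mean.*

*(c) Suppose the $W(k)$ are i.i.d., the constants in Assumption 2 are deterministic, and $a_k=a/(b+k)^\theta$ with $0<\theta\le1/2$. Then the network almost surely has mean $\sum_{m\ge1}(\mathbb EW)^m\Pi$.*

For $0<\eta<1$, put

$$\mu(\eta)=\kappa+\frac{2\eta-1}{2(1-\eta)}.\tag{11}$$

**Theorem 3 (Selection).** *Let the hypotheses of Theorem 2 hold.*

*(a) Suppose the network has a mean and $v^THv>0$ for all nonzero $v\perp\mathbf 1$. Then $G(x^k)$ converges to the unique $q^*\in G(\mathcal X^*)$ satisfying*

$$\langle Hq^*,q-q^*\rangle\ge0\qquad\forall q\in G(\mathcal X^*).\tag{12}$$

*If $G$ is injective on $\mathcal X^*$, then $x^k$ itself converges.*

*(b) If the network has a mean and $W_{ii}(k)\ge\eta$ for all $i,k$, then $v^THv\ge\mu(\eta)\|v\|^2$ for all $v\perp\mathbf 1$.*

*(c) Suppose $W_{ii}(k)\ge\eta$ for all $i,k$, $\mu(\eta)>0$, and $G$ is injective on $\mathcal X^*$. Then runs $x^k$ and $x'^k$ from any two initial points satisfy $\|x^k-x'^k\|\to0$, whether or not the network has a mean.*

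For the original algorithm, $\mu(\eta)>0$ means $\eta>1/2$. For $\kappa\ge1/2$, it holds on every network satisfying Assumption 2. For the networks of Proposition 1, $q^*$ does not depend on the initial point, on $\rho_1,\rho_2$, or on the choice of admissible steps.

**Corollary 1.** *Let the hypotheses of Theorem 2 hold with a fixed symmetric matrix $W$.*

*(a) Suppose $\kappa+\omega/(1-\omega)>0$ for every eigenvalue $\omega\ne1$ of $W$. Then $G(x^k)$ converges to the minimizer over $G(\mathcal X^*)$ of*

$$
\min_{\phi}\Big\{\sum_{i<j,\ W_{ij}>0}\frac{\|\phi_{ij}\|^2}{W_{ij}}\ :\ \sum_j\phi_{ij}=q_i\ \ \forall i\Big\}+(\kappa-1)\|q\|^2. \tag{13}
$$

*Here $q_i$ is row $i$ of $q$, and $\phi_{ij}=-\phi_{ji}$ is a flow on the edges of the graph.*

*(b) Let $\kappa=0$. The allocation has a limit independent of the initial point, for every problem satisfying the hypotheses, if and only if $W$ is positive definite.*

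For $\kappa=1$, the method thus picks the optimal allocation that would dissipate the least power if the resources flowed through the communication links as through resistors.

### C. Proof of Theorem 1

Let $\Lambda^k$ and $\tilde\Lambda^k$ have rows $\lambda_i^k$ and $\tilde\lambda_i^k$. Put $\bar\lambda^k=\frac1N\sum_i\lambda_i^k$ and $\delta^k=x^k-x^{k-1}$, and let $d^k$ stack the vectors $d_i^k(\beta_i^k)$. The tracking error is

$$e_k=\max_i\Big(\Big\|N\tilde y_i^k-\sum_jf_j(x_j^{k-1})\Big\|+\|N\tilde z_i^k-g(x^{k-1})\|\Big).$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *The quantities $\delta^k$, $\Pi\Lambda^k$, $\Pi\tilde\Lambda^k$ and $e_k$ are $O(a_k)$. Moreover,*

$$e_k\le C\sigma^k+C\sum_{m=1}^{k-1}\sigma^m\|\delta^{k-m}\|.\tag{14}$$

For $(x,\lambda)\in\mathcal X\times\mathcal D$, define the centralized perturbation points and the residual $r\ge0$ by

$$
\hat\alpha=\mathcal P_{\mathcal X}(x-\rho_1\nabla_x\mathcal L(x,\lambda)),\quad\hat\beta=\mathcal P_{\mathcal D}(\lambda+\rho_2g(x)),\quad r^2=\|x-\hat\alpha\|^2+\|\lambda-\hat\beta\|^2 .
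$$

The second lemma refines the perturbation inequality of [1], [2]. It has no additive error of order $a^2$. Such an error would be as large as the drift.

**Lemma 2.** *The residual $r$ is continuous and vanishes exactly on $\mathcal X^*\times\mathcal D^*$. There are $c,\bar a>0$ with the following property. For $(x,\lambda)\in\mathcal X\times\mathcal D$, $0<a\le\bar a$ and any vector $d$, let $x^+=\mathcal P_{\mathcal X}(x-ad)$. Then, for all $(x^*,\lambda^*)\in\mathcal X^*\times\mathcal D^*$,*

$$
\begin{aligned}
\|x^+-x^*\|^2+2a\langle\lambda-\lambda^*,g(\hat\alpha)\rangle\le{}&\|x-x^*\|^2-\tfrac12\|x^+-x\|^2-car^2\\
&-2a\langle d-\nabla_x\mathcal L(x,\hat\beta),x^+-x^*\rangle .
\end{aligned}\tag{15}
$$

To prove Theorem 1, take $(x,\lambda)=(x^{k-1},\bar\lambda^{k-1})$. By Lemma 1 and nonexpansiveness of projections, $\alpha^k-\hat\alpha$, $\beta_i^k-\hat\beta$ and $d^k-\nabla_x\mathcal L(x,\hat\beta)$ are all $O(a_k)$. Double stochasticity and (4) then give

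$$
\sum_i\|\lambda_i^k-\lambda^*\|^2\le\sum_i\|\lambda_i^{k-1}-\lambda^*\|^2+2a_k\langle\bar\lambda^{k-1}-\lambda^*,g(\hat\alpha)\rangle+Ca_k^2 .
$$

Let $V_k$ be the minimum of $\|x^k-x^*\|^2+\sum_i\|\lambda_i^k-\lambda^*\|^2$ over $\mathcal X^*\times\mathcal D^*$. Adding (15) gives, for large $k$,

$$V_k\le V_{k-1}-ca_k\,r(x^{k-1},\bar\lambda^{k-1})^2+Ca_k^2 .$$

Fix $\varepsilon>0$. By compactness and Lemma 1, there is $\varepsilon'>0$ such that, for large $k$, $V_{k-1}\ge\varepsilon$ implies $V_k\le V_{k-1}-\varepsilon'a_k$. Also $V_k\le V_{k-1}+\varepsilon$ for all large $k$. Since $\sum a_k=\infty$, the sequence $V_k$ falls below $\varepsilon$ and then stays below $2\varepsilon$. ∎

### D. Proof of Theorem 2

Write $\pi^k=\mathcal P_{\mathcal X^*}(x^k)$. Let $\lambda_\circ^k$ be $\bar\lambda^k$ with its entries outside $A$ set to zero, and put $\nu_k=N\operatorname{dist}^2(\lambda_\circ^k,\mathcal D^*)$. By Theorem 1, $x^k-\pi^k\to0$ and $\nu_k\to0$. The following two lemmas are proved in Appendix B.

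**Lemma 3.** *For large $k$, the projections in (4) and (5) leave the coordinates in $A$ unchanged, and $\beta_{ip}^k=0$ for $p\notin A$. Furthermore, $\bar\lambda^k-\lambda_\circ^k=O(a_k)$, and the columns of $\Pi\tilde\Lambda^k$ indexed by $A$ form the matrix $a_kM_kG(\pi^{k-1})+o(a_k)$.*

**Lemma 4.** *Uniformly in $x^*\in\mathcal X^*$,*

$$
\begin{aligned}
\|x^k-x^*\|^2+\nu_k\le{}&\|x^{k-1}-x^*\|^2+\nu_{k-1}-\tfrac12\|\delta^k\|^2+Ca_ke_k\|x^k-x^*\|\\
&-2a_k^2\langle H_kG(\pi^{k-1}),G(\pi^{k-1})-G(x^*)\rangle+o(a_k^2).
\end{aligned}\tag{16}
$$

We also use two elementary averaging facts, proved in Appendix C together with Proposition 1.

**Lemma 5.** *(a) If $(E_k)$ is bounded, then $(E_{k+1}-E_k)$ is negligible.*

*(b) Let $(E_k)$ be negligible, and set $E(t)=E_k$ on $(t_{k-1},t_k]$. Then $\int_{t_n}^{t_n+s}\langle E(t),Y(t)\rangle\,dt\to0$ as $n\to\infty$. The convergence is uniform over $0\le s\le T$ and over functions $Y$ with a common bound and a common Lipschitz constant.*

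Fix $T$, and let $J_n=\{k:t_n<t_k\le t_n+T\}$.

*Step 1: the tracking errors do not contribute.* Lemma 1 gives only $a_ke_k=O(a_k^2)$, which is the order of the drift. To improve this, take $x^*=\pi^{k-1}$ in (16). The inner product vanishes, and $\|x^k-\pi^{k-1}\|\to0$. With $R_k=\|x^k-\pi^k\|^2+\nu_k$, we obtain

$$\tfrac12\|\delta^k\|^2\le R_{k-1}-R_k+o(a_k^2).$$

Since $R_n\to0$, it follows that $\sum_{J_n}\|\delta^k\|^2\to0$. By (14) and the Cauchy–Schwarz inequality,

$$
\sum_{k\in J_n}e_k^2\le C\sigma^{2n}+C\sum_{j\le n}\sigma^{n-j}\|\delta^j\|^2+C\sum_{j\in J_n}\|\delta^j\|^2\longrightarrow0 .
$$

As $\sum_{J_n}a_k^2\le T$, we conclude that $\sum_{J_n}a_ke_k\to0$.

*Step 2: comparison with (9).* Write $\xi=\xi^n$ and $\xi_k=\xi(t_k)$. Use (9) with $x=\pi^{k-1}$. Since $\dot\xi$ is bounded and $x^k-\pi^{k-1}\to0$,

$$
\begin{aligned}
\|x^k-\xi_k\|^2-\|x^k-\xi_{k-1}\|^2&=2\int_{t_{k-1}}^{t_k}\langle\dot\xi,\xi-x^k\rangle\,dt\\
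&\le2a_k^2\langle H_kG(\xi_{k-1}),\Delta\rangle+o(a_k^2),
\end{aligned}
$$

where $\Delta=G(\pi^{k-1})-G(\xi_{k-1})$. Add (16) with $x^*=\xi_{k-1}$. The two inner products combine to $-2a_k^2\langle H_k\Delta,\Delta\rangle$, and $\|\Delta\|\le C\|x^{k-1}-\xi_{k-1}\|$. Hence $U_k=\|x^k-\xi_k\|^2+\nu_k$ satisfies

$$U_k\le(1+Ca_k^2)U_{k-1}+Ca_ke_k+o(a_k^2).$$

Since $U_n=R_n$, Step 1 gives

$$\max_{k\in J_n}U_k\le e^{CT}\Big(R_n+C\sum_{k\in J_n}a_ke_k+o(1)\Big)\longrightarrow0 .$$

*Step 3: averaging.* Suppose the network has mean $M$. Let $\zeta$ solve (9) with $H$ in place of $H_k$, from the same starting point as $\xi$. Put $\Delta=G(\xi)-G(\zeta)$. Testing each inequality with the other solution gives

$$
\tfrac12\tfrac{d}{dt}\|\xi-\zeta\|^2\le-\langle H\Delta,\Delta\rangle-\langle M_k-M,\ \Delta\,G(\xi)^T\rangle .
$$

The first term on the right is at most $C\|\xi-\zeta\|^2$. The integrals of the second tend uniformly to zero by Lemma 5(b). Grönwall's inequality gives $\xi-\zeta\to0$ uniformly on $[t_n,t_n+T]$. ∎

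### E. Proofs of Theorem 3 and Corollary 1(a)

We bound $H_k$ from below up to a telescoping term. The proof is in Appendix C.

**Lemma 6.** *If $W_{ii}(k)\ge\eta$ for all $i,k$, there is a bounded matrix sequence $(E_k)$ such that*

$$v^TH_kv\ge\mu(\eta)\|v\|^2+v^T(E_{k+1}-E_k)v\qquad\forall v\perp\mathbf 1.\tag{17}$$

*Theorem 3(a).* The set $G(\mathcal X^*)$ is compact and convex, and its elements have columns orthogonal to $\mathbf 1$. The map $q\mapsto Hq$ is strongly monotone on it, so (12) has a unique solution $q^*$.

Let $S=\{x\in\mathcal X^*:G(x)=q^*\}$. For $x^*\in S$ and a solution $\zeta$ of the averaged equation, (9) and (12) give

$$
\tfrac12\tfrac{d}{dt}\|\zeta-x^*\|^2\le-\langle HG(\zeta),G(\zeta)-q^*\rangle\le-c\|G(\zeta)-q^*\|^2 .
$$

Thus $\operatorname{dist}^2(\zeta,S)$ is nonincreasing. By compactness, its rate of decrease is bounded away from zero while $\operatorname{dist}(\zeta,S)\ge\varepsilon$. So there is a time $T$ after which every solution stays within $\varepsilon$ of $S$.

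For large $k$, choose $n$ with $T\le t_k-t_n\le T+1$. Theorem 2 gives $\limsup_k\operatorname{dist}(x^k,S)\le\varepsilon$. Since $\varepsilon$ is arbitrary, both claims follow.

*Theorem 3(b).* Multiply (17) by $a_k^2$, sum over $J_n$, and let $n\to\infty$. The result follows from Lemma 5(a) and the definition of the mean.

*Theorem 3(c).* Let $\xi,\zeta$ be any two solutions of (9) starting at time $t_n$, and put $\Delta=G(\xi)-G(\zeta)$. Since $G$ is affine and injective on the convex set $\mathcal X^*$, we have $\|\Delta\|\ge c\|\xi-\zeta\|$. Applying (17) to each column of $\Delta$,

$$
\tfrac{d}{dt}\|\xi-\zeta\|^2\le-2\langle H_k\Delta,\Delta\rangle\le-c\|\xi-\zeta\|^2-2\langle E_{k+1}-E_k,\Delta\Delta^T\rangle .
$$

Multiply by $e^{c(t-t_n)}$, integrate, and use Lemma 5. For $s\le T+1$, this gives

$$\|\xi(t_n+s)-\zeta(t_n+s)\|^2\le e^{-cs}(\operatorname{diam}\mathcal X^*)^2+o(1).$$

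Choose $n$ as in part (a), apply Theorem 2 to both runs, and let $T\to\infty$. ∎

*Corollary 1(a).* On $\mathbf 1^\perp$, Proposition 1 gives $H=(I-W)^\dagger+(\kappa-1)I$. This matrix is symmetric with eigenvalues $\kappa+\omega/(1-\omega)>0$. So (12) says that $q^*$ minimizes $\langle Hq,q\rangle$. The matrix $I-W$ is the graph Laplacian with conductances $W_{ij}$. Thomson's principle [18] identifies $\langle(I-W)^\dagger q,q\rangle$ with the minimum over flows in (13). ∎

Corollary 1(b) is proved in Section V-C.

## V. Examples and Sharpness Results

### A. Identical Agents Receive Different Allocations

Let $N=3$, $f_i=g_i=x_i$, $F(y)=-y$, $\mathcal X_1=\{1\}$ and $\mathcal X_2=\mathcal X_3=[-2,2]$. The optimal set is $\{x\in\mathcal X:x_2+x_3=-1\}$, and the multiplier is $1$. Take $\kappa=0$, $a_k=1/\sqrt k$ and edge weights $1/5$.

On the path $2$–$1$–$3$, the limit is $(1,-\frac12,-\frac12)$. On the path $1$–$2$–$3$, expression (13) equals $3-2x_3+3x_3^2$, so the limit is $(1,-\frac43,\frac13)$. Agents 2 and 3 have identical data, yet from every initial point one ends as a supplier and the other as a consumer.

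### B. Rotation on a Directed Triangle

Consider the linear program

$$
\min_{x\in[-1,1]^N}\ -\gamma\sum_ix_i\quad\text{s.t.}\quad\gamma\sum_ix_i\le0, \tag{18}
$$

with $f_i=g_i=\gamma x_i$, $F(y)=-y$ and $\mathcal D=[0,2]$. Here $\mathcal D^*=\{1\}$, $\mathcal X^*=[-1,1]^N\cap\mathbf 1^\perp$ and $G(x)=\gamma x$. The problem is strictly complementary and satisfies Assumption 1 for all $\rho_1,\rho_2>0$. We always start from $\lambda_i^0=1$. The run from $x^0=0$ is then constant.

**Theorem 4.** *Let $N=3$ and $(Wx)_j=\eta x_j+(1-\eta)x_{j+1}$, with $0<\eta<1$ and indices modulo 3. Fix $\rho_1,\rho_2,\kappa$ and steps satisfying Assumption 3. For all sufficiently small $\gamma>0$, the following hold for (18) and all sufficiently small nonzero $x^0\in\mathcal X^*$.*

*(a) If $\sum a_k^2<\infty$, then $x^k$ converges, and distinct $x^0$ have distinct limits.*

*(b) If $\mu(\eta)=0$ and $a_k=1/\sqrt k$, the limit points of $x^k$ form a circle of positive radius. So do those of the running average $\sum_{\ell\le k}a_\ell x^{\ell-1}/\sum_{\ell\le k}a_\ell$.*

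*(c) If $\mu(\eta)<0$ and $\sum a_k^2=\infty$, then $x^k$ does not converge.*

For the original algorithm, (b) is the equal-weight case $\eta=1/2$, and (c) is the case $\eta<1/2$. Saddle-point flows are known to be unstable on some directed graphs [19]. The behavior here is different, since the iterates are asymptotically optimal by Theorem 1.

We state the key computation for any fixed $W$ satisfying Assumption 2. Let $\chi$ be a left eigenvector of $W$ with eigenvalue $\omega\ne1$, so that $|\omega|<1$ and $\chi\mathbf 1=0$. Put

$$h=\kappa+\frac{\omega}{1-\omega},\qquad\chi_k=\chi x^k .$$

Call a step *free* if no projection changes its argument. Call state $k$ *aligned* if $\chi_k\ne0$ and $|\chi\Lambda^k|,|\chi z^k|\le|\chi_k|$. The initial state is aligned when $\chi_0\ne0$ and $\gamma\le1$. The next lemma is proved in Appendix D.

**Lemma 7.** *For (18) with small $\gamma$, a free step from an aligned state leads to an aligned state, and $|\chi_k/\chi_{k-1}|\le2$. If all steps after an aligned state are free, then*

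$$\chi_k/\chi_{k-1}=1-\gamma^2ha_k^2+o(a_k^2).\tag{19}$$

*For $a_k=1/\sqrt k$, the remainder is $O(k^{-3/2})$. The same conclusions hold for the algorithm with all projections removed.*

*Proof of Theorem 4.* Take $\chi x=\sum_je^{-2\pi\mathrm ij/3}x_j$. Then $\omega=\eta+(1-\eta)e^{2\pi\mathrm i/3}$, and

$$h=\mu(\eta)+\frac{\mathrm i}{2\sqrt3\,(1-\eta)}.$$

The map $\chi$ is a similarity from $\mathbf 1^\perp$ onto $\mathbb C$. It carries $\mathcal X^*$ to a regular hexagon centered at $0$, and it turns $H$ into multiplication by $h$.

*(a), (b).* First remove the projections. The averages of the entries of $x^k$, $\Lambda^k$ and $z^k$ remain $0$, $1$ and $0$. By linearity, the ratios $\chi_k/\chi_{k-1}$ do not depend on $x^0$. Multiplying the ratios (19) gives, for some complex $K\ne0$,

$$\chi_k=(K+o(1))\chi_0\ \ \text{in case (a)},\qquad\chi_k=(K+o(1))\chi_0\,k^{-\mathrm i\tau}\ \ \text{in case (b)},$$

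where $\tau=\gamma^2\operatorname{Im}h>0$. All states are aligned, so every variable stays within $C\|x^0\|$ of its value in the constant run. For small $x^0$, the projections are therefore inactive, and these formulas describe the actual algorithm.

In case (b), comparing the sum with an integral shows that $\chi$ maps the running average to $(K+o(1))\chi_0k^{-\mathrm i\tau}/(1-2\mathrm i\tau)$. This proves (a) and (b).

*(c).* Suppose $x^k\to x^\infty$. By Theorem 2, $x^\infty$ is a rest point of the averaged equation. So $-Hx^\infty$ is an outer normal to the hexagon at $x^\infty$.

At a boundary point $x$ of a regular hexagon, every nonzero outer normal makes an angle of at most $30^\circ$ with $x$. But $\mu(\eta)<0$ and $\kappa\ge0$ imply $\eta<1/2$ and

$$\frac{\operatorname{Im}h}{|\operatorname{Re}h|}\ge\frac1{\sqrt3\,(1-2\eta)}>\tan30^\circ .$$

Hence $x^\infty$ is interior to the hexagon. It follows that $Hx^\infty=0$, so $x^\infty=0$.

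It remains to exclude this limit. By Theorem 1 and Lemma 1, there is $k_0$, independent of $x^0$, such that for all $k\ge k_0$:

- $|\chi\Lambda^k|$, $|\chi z^k|$ and $|\chi_{k+1}-\chi_k|$ are at most $1/4$;
- step $k+1$ is free whenever $|\chi_k|\le1/2$.

The second property holds because then $|x_j^k|\le\frac13+o(1)$, while the arguments of the dual projections are $1+o(1)$.

For small $x^0$, the first $k_0$ steps are free, so state $k_0$ is aligned. Let $k_1\ge k_0$ be the least index such that $|\chi_k|\le1/2$ for all $k\ge k_1$. If $k_1>k_0$, then $|\chi_{k_1}|>1/4$. In either case, state $k_1$ is aligned and all later steps are free. Since $\operatorname{Re}h<0$ and $\sum a_k^2=\infty$, (19) forces $|\chi_k|\to\infty$, a contradiction. ∎

### C. Proof of Corollary 1(b)

Sufficiency follows from Corollary 1(a). For necessity, let $v$ be a unit eigenvector of $W$ with eigenvalue $\omega\le0$. Use (18) with small $\gamma$, $\chi=v^T$ and $x^0=\varepsilon v$. Since the run from $0$ is constant, it suffices to show that $x^k\not\to0$ for small $\varepsilon>0$.

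While the steps are free, $x^k$, $\Lambda^k-\mathbf 1$ and $z^k$ remain multiples of $v$. There is $c_0>0$ such that a step from an aligned state of this form is free whenever $|\chi_k|\le c_0$. If $\omega=0$, then $\beta_i^k=1$ and $x^k=x^0$ for all $k$, and we are done.

If $\omega<0$, then $h<0$. By Lemma 7, there is a first index $n$ with $|\chi_n|>c_0$, and $n\to\infty$ as $\varepsilon\to0$. Put $\mathcal E(x)=x^THx$. Then $x^n\in\mathcal X^*$ and $\mathcal E(x^n)<hc_0^2$.

The averaged equation is the projected gradient flow of $\gamma^2\mathcal E/2$ on the polytope $\mathcal X^*$. A quadratic has at most one critical value on the affine hull of each face. So we can choose $\ell\in(hc_0^2,0)$ that is not the value of $\mathcal E$ at any rest point. By compactness, solutions starting in $\{\mathcal E\le\ell\}$ lie in $\{\mathcal E\le\ell-c\}$ at all times from one onward.

For small $\varepsilon$, repeated use of Theorem 2 with $T=2$ gives $\mathcal E(\pi^k)\le\ell<0$ for infinitely many $k$. Hence $x^k\not\to0$. ∎

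## VI. Conclusions

When its steps are not square summable, the PDP method moves along the optimal set according to a law fixed by the network. Self-weights above $1/2$ make this motion select one allocation, while self-weights of $1/2$ or less can make it persist forever. Using the updated multiplier in the dual perturbation point gives selection on every admissible network with a mean.

The selection results do not cover non-smooth constraints or failure of strict complementarity, and they give no rate. When several optimal points share the selected allocation, we prove convergence to that set of points only.

## Appendix A: Proofs of Lemmas 1 and 2

By Assumption 3, $a_{k-m}/a_k\to1$ for fixed $m$, and $a_{k-m}/a_k\le C_\varepsilon(1+\varepsilon)^m$ for every $\varepsilon>0$. Hence decaying geometric sequences are $o(a_k^2)$. Convolution with such a sequence preserves each of the classes $O(a_k)$, $o(a_k)$ and $O(a_k^2)$.

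*Lemma 1.* Any recursion $Y^k=W(k)Y^{k-1}+\Gamma^k$ satisfies

$$\Pi W(k)Y^{k-1}=\Phi(k,k)Y^0+\sum_{m=1}^{k-1}\Phi(k,m)\Gamma^{k-m}.\tag{A.1}$$

For $Y^k=\Lambda^k$, we have $\Gamma^k=O(a_k)$ because $\tilde\lambda_i^k\in\mathcal D$. With (10), this gives the two bounds on the multipliers.

For the arrays $y^k$ and $z^k$, we have $\|\Gamma^k\|\le C\|\delta^k\|$. Double stochasticity gives $\sum_iy_i^k=\sum_if_i(x_i^k)$ and $\sum_iz_i^k=g(x^k)$, so (14) follows. Since $\mathcal X$ is bounded, $e_k$ and hence $d^k$ are bounded. Thus $\delta^k=O(a_k)$, and (14) gives $e_k=O(a_k)$. ∎

*Lemma 2.* Continuity is clear, and the zeros of $r$ are the saddle points of $\mathcal L$ on $\mathcal X\times\mathcal D$. These include $\mathcal X^*\times\mathcal D^*$. Conversely, at such a saddle point $\lambda$ maximizes the dual function over $\mathcal D$, so $\lambda\in\mathcal D^*$ and $\|\lambda\|<D_\lambda$. It then maximizes $\mathcal L(x,\cdot)$ over the whole orthant, which gives $x\in\mathcal X^*$.

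Put $\delta=x^+-x$, $w=\nabla_x\mathcal L(x,\lambda)$ and $\hat d=\nabla_x\mathcal L(x,\hat\beta)$. The projection inequality for $x^+$ gives

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|\delta\|^2-2a\langle d,x^+-x^*\rangle.\tag{A.2}$$

By convexity and $\mathcal L(x^*,\hat\beta)\le\mathcal L(\hat\alpha,\lambda^*)$,

$$
\langle\hat d,x^+-x^*\rangle-\langle\lambda-\lambda^*,g(\hat\alpha)\rangle\ge\mathcal L(x,\hat\beta)-\mathcal L(\hat\alpha,\lambda)+\langle\hat d,\delta\rangle.\tag{A.3}
$$

The projection inequality for $\hat\beta$ gives $\mathcal L(x,\hat\beta)-\mathcal L(x,\lambda)\ge\|\hat\beta-\lambda\|^2/\rho_2$. The descent lemma and the projection inequality for $\hat\alpha$ give

$$
\begin{aligned}
\mathcal L(x,\lambda)-\mathcal L(\hat\alpha,\lambda)+\langle w,\delta\rangle&\ge\langle w,x^+-\hat\alpha\rangle-\tfrac L2\|x-\hat\alpha\|^2\\
&\ge\big(\tfrac1{\rho_1}-\tfrac L2\big)\|x-\hat\alpha\|^2+\tfrac1{\rho_1}\langle x-\hat\alpha,\delta\rangle .
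\end{aligned}
$$

Since $\|\hat d-w\|\le Cr$, the right side of (A.3) is at least $cr^2-Cr\|\delta\|$. For small $a$,

$$2aCr\|\delta\|\le\tfrac12\|\delta\|^2+2a^2C^2r^2\le\tfrac12\|\delta\|^2+car^2 .$$

Substitution in (A.2) proves (15). ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Lemma 3.* Theorem 1 and Lemmas 1 and 2 give $\alpha^k-\pi^{k-1}\to0$. The arguments of the projections in (4) and (5) are therefore within $o(1)$ of $\lambda^*$ and $\lambda^*+\rho_2g(\pi^{k-1})$, respectively, for some $\lambda^*\in\mathcal D^*$ depending on $k$. Both of these vectors have positive part $\lambda^*$.

By compactness, the strict complementarity inequalities and $\|\lambda^*\|<D_\lambda$ hold with a uniform margin. So for large $k$ both projections simply take positive parts. The first assertion follows.

Fix $p\notin A$ and let $s_k=\bar\lambda_p^k$. By Lemma 1, there is $C_1$ such that coordinate $p$ of every argument in (4) is within $C_1a_k$ of $s_{k-1}$. If $s_{k-1}\ge C_1a_k$, none of these coordinates is truncated, and

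$$s_k=s_{k-1}+a_k[g(\alpha^k)]_p/N\le s_{k-1}-ca_k .$$

Otherwise $s_k\le2C_1a_k$. Since $\sum a_k=\infty$, the second case occurs at arbitrarily late times. For large $k$, the bound $s_k\le2C_1a_k$ then persists, because $2C_1a_{k-1}-ca_k\le2C_1a_k$. This proves the second assertion.

Finally, apply (A.1) to $\Lambda^k$ and divide by $a_k$. For fixed $m$ and large $k$, the columns of $\Gamma^{k-m}/a_k$ indexed by $A$ form the matrix

$$\frac{a_{k-m}}{a_k}G(\alpha^{k-m})=G(\pi^{k-1})+o(1).$$

The $m$-th term of the sum is bounded by $C\sigma^{m/2}$. Dominated convergence gives the last assertion. ∎

*Lemma 4.* Apply Lemma 2 at $(x,\lambda)=(x^{k-1},\lambda_\circ^{k-1})$, with $a=a_k$, $d=d^k$ and $\lambda^*=\mathcal P_{\mathcal D^*}(\lambda)$. By Lemmas 1 and 3, $\alpha^k-\hat\alpha=O(a_k)$.

On the coordinates in $A$, we have $\lambda_\circ^k-\lambda=a_kg(\alpha^k)/N=o(a_k)$. The vector $\lambda-\lambda^*$ is supported on $A$ and tends to zero. Therefore

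$$\nu_k\le N\|\lambda_\circ^k-\lambda^*\|^2=\nu_{k-1}+2a_k\langle\lambda-\lambda^*,g(\hat\alpha)\rangle+o(a_k^2).\tag{A.4}$$

As in Lemma 3, $\hat\beta$ equals $\lambda+\rho_2g(x)$ on $A$ and vanishes elsewhere. So $\beta_i^k-\hat\beta$ is supported on $A$. By (5) and Lemma 3, it equals row $i$ of $a_kH_kG(\pi^{k-1})$ there, up to an error $O(e_k)+o(a_k)$.

Since $G$ is affine on $\mathcal X^*$, for $p\in A$ we have

$$\nabla g_{ip}(\pi_i^{k-1})^T(\pi_i^{k-1}-x_i^*)=g_{ip}(\pi_i^{k-1})-g_{ip}(x_i^*).$$

Both $x^{k-1}$ and $x^k$ are within $o(1)$ of $\pi^{k-1}$, and the error in $\nabla F$ is $O(e_k)$. Consequently,

$$
\begin{aligned}
\langle d^k-\nabla_x\mathcal L(x,\hat\beta),x^k-x^*\rangle={}&a_k\langle H_kG(\pi^{k-1}),G(\pi^{k-1})-G(x^*)\rangle\\
&+O(e_k\|x^k-x^*\|)+o(a_k).
\end{aligned}
$$

Inserting this and (A.4) into (15) gives (16). ∎

## Appendix C: Proofs of Lemma 5, Proposition 1 and Lemma 6

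*Lemma 5.* For (a), sum by parts and use $a_k\to0$ and $|a_{k+1}^2-a_k^2|=o(a_k^2)$. For (b), the primitive $\int_{t_n}^tE$ tends to zero uniformly on $[t_n,t_n+T]$, so integration by parts gives the claim. ∎

*Proposition 1.* In (a), $M_k$ converges to the stated matrix by (10).

In (b), (10) shows that $M_k$ differs by $o(1)$ from a periodic sequence. A periodic sequence minus its average has bounded partial sums, so it is negligible by Lemma 5(a).

In (c), let $\bar W=\mathbb EW$. Taking expectations in (10) gives $\|(\bar W\Pi)^m\|\le C\sigma^m$. So $M=\sum_{m\ge1}\bar W^m\Pi$ exists, and $I-\bar W\Pi$ is invertible. From $M_k=W(k)(M_{k-1}+\Pi)$ we get

$$(I-\bar W\Pi)(M_k-M)=Z_k-\bar W\Pi(M_k-M_{k-1}),$$

where $Z_k=(W(k)-\bar W)(M_{k-1}+\Pi)$ is a bounded martingale difference sequence.

We have $\sum_{J_n}a_k^4\le Ta_n^2$. By the maximal Azuma–Hoeffding inequality, the probability that some partial sum of $a_k^2Z_k$ over $J_n$ has norm above $\varepsilon$ is at most $C\exp(-c\varepsilon^2/(Ta_n^2))$. This is summable in $n$, so $(Z_k)$ is almost surely negligible by the Borel–Cantelli lemma. Lemma 5(a) handles the remaining term. ∎

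*Lemma 6.* Write $W(k+1)=\eta I+(1-\eta)W'$. The matrix $W'$ is doubly stochastic, hence nonexpansive. With $b=\eta/(1-\eta)$, expanding the square gives the standard inequality for averaged maps:

$$\|y\|^2-\|W(k+1)y\|^2\ge b\,\|y-W(k+1)y\|^2 .$$

Let $u_k=M_kv$ and take $y=u_k+v$, so that $W(k+1)y=u_{k+1}$. Then

$$\|u_k+v\|^2-\|u_{k+1}\|^2\ge b\|v+u_k-u_{k+1}\|^2\ge b\|v\|^2+2b\,v^T(u_k-u_{k+1}).$$

Since $\kappa+(b-1)/2=\mu(\eta)$, this rearranges to (17) with $E_k=\frac12M_k^TM_k-bM_k$. ∎

## Appendix D: Proof of Lemma 7

Put $u_k=\chi\Lambda^k/\chi_k$, $s_k=\chi z^k/\chi_k$, $\theta_k=\chi_k/\chi_{k-1}$ and $b_k=\gamma a_k(1-\rho_1\gamma\omega u_{k-1})$. Applying $\chi$ to (2)–(7) for a free step gives

$$
\begin{aligned}
\theta_k&=1-\gamma a_k(\omega u_{k-1}+\kappa b_k+N\rho_2\omega s_{k-1}),\\
\theta_ku_k&=\omega u_{k-1}+b_k,\\
\theta_ks_k&=\omega s_{k-1}+\gamma(\theta_k-1).
\end{aligned}
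$$

If $|u_{k-1}|,|s_{k-1}|\le1$, then $\theta_k=1+O(\gamma)$ and $|u_k|,|s_k|\le|\omega|+O(\gamma)$, uniformly in $k$. This proves the first assertion for small $\gamma$.

Now fix $\gamma$ and suppose all later steps are free. We use the convolution facts from Appendix A. The first equation gives $\theta_k=1+O(a_k)$, and the other two then give $u_k,s_k=O(a_k)$. Substituting again yields $\theta_k=1+O(a_k^2)$, $s_k=O(a_k^2)$ and

$$u_k=\omega u_{k-1}+\gamma a_k+O(a_k^2).$$

Hence $w_k=u_k-\gamma a_k/(1-\omega)$ satisfies

$$w_k=\omega w_{k-1}+O\big(|a_k-a_{k-1}|+a_k^2\big).$$

So $w_k=o(a_k)$ in general, and $w_k=O(a_k^2)$ when $a_k=1/\sqrt k$. The first equation now gives (19) with the stated remainders. ∎
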